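# A Sharp Regularity Threshold for Uniqueness in a Nonlocal Model of Solid Tumor Growth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the chemotherapy model of Bouhamidi, El Harraki and Melouani, in which tumor cells move with a nonlocal velocity and proliferate according to a local nonlinear law. Their well-posedness theorem assumes a $C^2$ kernel and a bounded $W^{1,1}$ initial density. For convolution kernels, we determine how far these two hypotheses can be weakened together. Let $0\le a\le1$ and $0\le b<1/2$. In every dimension, bounded solutions are unique for all bounded $BV$ kernels with $\widehat K(\xi)=O(|\xi|^{-1-a})$ and all data in $L^1\cap L^\infty\cap H^b$ if and only if $a+2b\ge1$. Below this line, with logistic growth and a linear velocity law in one dimension, we construct an even nonnegative $C^{1,a}$ kernel and a Hölder continuous tumor for which every admissible dose produces a whole interval of treatment costs. For the one-dimensional top-hat kernel, uniqueness holds for $b>1/2$. It fails for each $b<1/2$, for a suitable smooth velocity law and dose. Both counterexamples disappear when logistic growth is replaced by exponential growth.

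## Introduction

A model used to optimize a treatment must assign one outcome to each dose. In spatial models of tumor growth, this depends on how cells sense their surroundings. Armstrong, Painter and Sherratt [1] described cell adhesion by integrating the density over a finite sensing region, which leads to discontinuous kernels. Keimer and Pflug [8], and Keimer, Pflug and Spinola [9], developed a well-posedness theory for nonlocal balance laws based on characteristics.

Without a source term, little regularity is needed. Coclite, De Nitti, Keimer and Pflug [6] treated $BV$ kernels in one dimension. Colombo, Crippa and Spinolo [7, Theorem 1.2] then proved that bounded solutions are unique in every dimension, for a Lipschitz velocity law, a $BV$ kernel and a datum in $L^1\cap L^\infty$. Their example of non-selection concerns measure-valued limits after blow-up. Nonlinear sources arise in multilane traffic. There Chiarello and Keimer [5], building on Bayen et al. [2], state well-posedness for data of bounded variation.

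Bouhamidi, El Harraki and Melouani [4] combined nonlocal transport with local nonlinear proliferation and a controlled drug. Their optimal control theory rests on a well-posedness theorem [4, Theorem 3.1], stated for kernels in $C_b^2$ and data in $W^{1,1}\cap L^\infty$. Its contraction estimate is written as though two iterates had the same characteristics, so it does not show what these hypotheses are needed for. In view of [7], one might expect that both can be dropped.

In this paper we show that they cannot both be dropped, and we find the exact trade-off between them for convolution kernels. Suppose that $\widehat K$ decays like $|\xi|^{-1-a}$ and that the bounded datum lies in $H^b$, with $b<1/2$. Then the threshold for uniqueness is
$$a+2b=1,$$
and uniqueness holds on the line itself. The hypotheses of [4] lie at its two ends. A compactly supported $C^2$ kernel has $a=1$, while $W^{1,1}\cap L^\infty$ is contained in $H^b$ for every $b<1/2$.

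The loss of uniqueness below the line has the following origin. Two colonies with fine oscillations compress each other by an amount that depends on their relative shift $h$. Compression changes the logistic death rate, hence the masses, and the masses determine $h'$. Summed over many scales, this feedback behaves like Peano's equation $h'''=|h|^s$, with $s$ close to $a+2b$. The densities stay bounded and continuous, and each solution has a Lipschitz velocity field.

Several tools are borrowed. The fixed point along characteristics follows [8, 9]. Comparing two flows in a weak norm goes back to work such as Loeper's [10] and is used in [7]. The oscillations form a lacunary series of Weierstrass type, and the passage from two outcomes to an interval follows the idea of Kneser's theorem.

Section 1 presents the model and Section 2 the assumptions. Section 3 proves well-posedness on and above the critical line. Section 4 constructs the counterexample below it, and Section 5 treats the top-hat kernel.

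## 1. The Nonlocal Mathematical Model

### 1.1. Model Formulation

The tumor density $p$ and the drug concentration $d$ satisfy, on $[0,T]\times\mathbb R^N$,
$$\partial_tp+\operatorname{div}\big(V[K*p]\,p\big)=F(p)-\mathcal C(d,p),\qquad p(0)=p_0, \tag{1}$$
$$\partial_td-\operatorname{div}(D\nabla d)=\Gamma(I,d),\qquad d(0)=d_0. \tag{2}$$
The dose $I$ belongs to $U_{ad}=\{I\in L^\infty(0,T):0\le I\le M_{tol}\}$. Since (2) does not involve $p$, the drug is a given coefficient in (1). A *solution* of (1) is a bounded distributional solution that is continuous in time with values in $L^1$.

Our counterexamples use the kinetics simulated in [4, Section 5]:
$$F(p)=rp(1-p/K_p),\qquad \mathcal C(d,p)=\delta dp,\qquad \Gamma(I,d)=\Gamma_1(I-d)-\Gamma_2d, \tag{3}$$
with arbitrary positive parameters. We choose the unit of density so that $K_p=r$. With (3), we always take $d_0$ to be a constant in $[0,M_{tol}]$. Then $d=d(t)\in[0,M_{tol}]$, and the source in (1) is
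$$g(t)p-p^2,\qquad g=r-\delta d,\qquad |g|\le g_0:=r+\delta M_{tol}. \tag{4}$$

### 1.2. Optimal Control Framework

The cost considered in [4] is
$$J(I,p)=\int_0^T\Big(\alpha\int p\,dx+\beta I^2\Big)dt+\gamma\int p(T,x)\,dx,\qquad \alpha,\beta,\gamma>0.$$
We keep $p$ as an argument because the dose need not determine it.

## 2. Notations and Assumptions

We write $BV$ for the integrable functions whose gradient is a finite measure.

**Assumptions.**

- **(H1)** $V\in C^2(\mathbb R;\mathbb R^N)$ and $V(0)=0$.
- **(H2)** $F(p)-\mathcal C(d,p)=p\,G(d,p)$ with $G\in C^2(\mathbb R^2)$.
- **(H3)** $d=d_1(t)+d_2(t,x)$, where $d_1,d_2$ are bounded and $d_2\in L^\infty(0,T;H^1)$.
- **(H4)** $K\in BV\cap L^\infty$, $p_0\in L^1\cap L^\infty\cap H^b$, and one of the following holds:
  - **(I)** $0\le b<1/2$ and $|\widehat K(\xi)|\le C(1+|\xi|)^{2b-2}$;
  - **(II)** $N=1$ and $1/2<b<1$.

Assumption (H3) covers both the class of concentrations in [4, Theorem 3.1] and the spatially constant ones in (4).

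Let $\mathcal A=H^b\cap L^\infty$. Put $Y=\mathcal A$ in case (I) and $Y=H^{1/2}$ in case (II), and define
$$\|f\|_*=\sup\Big\{\int f\varphi:\ \|\varphi\|_Y\le1\Big\}.$$
Since $\mathcal A\subset Y\subset L^2\cap L^4$,
$$\|f\|_*\le C\min\{\|f\|_{L^2},\|f\|_{L^{4/3}}\},\qquad \|f\|_{L^2}^2\le\|f\|_*\|f\|_Y. \tag{5}$$

We use the one-dimensional product estimate [3]
$$\|f_1f_2\|_{H^{s_0}}\le C\|f_1\|_{H^{s_1}}\|f_2\|_{H^{s_2}}\quad\text{if }0\le s_0\le\min(s_1,s_2),\ \ s_0<s_1+s_2-\tfrac12. \tag{6}$$
The following facts come from the Gagliardo form of the fractional norms, from (6), and from duality.

- $\mathcal A$ is an algebra, and locally Lipschitz functions act boundedly on $\mathbb R+\mathcal A$.
- Composition with a bi-Lipschitz map is bounded on $\mathcal A$ and on $Y$.
- Multiplication by an element of $\mathbb R+\mathcal A$ is bounded for $\|\cdot\|_Y$ and $\|\cdot\|_*$.
- Convolution with a finite measure is bounded for all three norms.

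## 3. Existence and Uniqueness

**Lemma 3.1 (Kernel estimates).** *Under (H4), uniformly over the mollifications of $K$,*
$$\|K*f\|_Y\le C\|f\|_*,\qquad \|\nabla^2K*\zeta\|_*\le C\|\zeta\|_Y,\qquad \|\zeta\,(\nabla^2K*f)\|_*\le C\|\zeta\|_Y\|f\|_{\mathcal A}.$$

*Proof.* Consider case (I). The bound $\|K(\cdot+z)-K\|_{L^2}^2\le C|z|$ gives $K\in\mathcal A$, so $\|K*f\|_\infty\le C\|f\|_*$. Convolution with $K(-\cdot)$ maps $H^{-b}$ into $L^\infty\cap H^{1-b}\subset Y$. By duality, $\|K*f\|_{H^b}\le C\|f\|_*$. The Fourier bound says that convolution with $\nabla^2K$ maps $H^b$ into $H^{-b}$. Since $Y$ is an algebra, the other two estimates follow.

In case (II), $\|\cdot\|_*$ is the $H^{-1/2}$ norm and $|\widehat K(\xi)|\le C(1+|\xi|)^{-1}$. This gives the first two estimates. For the third, $K''*f\in H^{b-1}$, and (6) gives $\|\zeta\varphi\|_{H^{1-b}}\le C\|\zeta\|_Y\|\varphi\|_Y$. ∎

Let $\mathcal B_R$ be the convex set of triples $(X,m,P)$ such that $\|\nabla X-\mathrm{Id}\|_\infty\le1/2$, and such that $X-\mathrm{id}$, $\nabla X-\mathrm{Id}$, $m$ and $P$ have norm at most $R$ in $\mathcal A$. By (5), it is complete for the distance
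$$\|X^1-X^0\|_Y+\|m^1-m^0\|_*+\|P^1-P^0\|_*. \tag{7}$$
To each triple we associate
$$p=(m/\det\nabla X)\circ X^{-1},\qquad W=(K*p)\circ X,\qquad Z=(\nabla K*p)\circ X.$$
The characteristic form of (1) is
$$\partial_tX=V(W),\qquad \partial_tm=m\,G(d\circ X,P),\qquad \partial_tP=P\big[G(d\circ X,P)-V'(W)\cdot Z\big]. \tag{8}$$

**Lemma 3.2 (The characteristic system).** *Assume (H1)–(H4). On $\mathcal B_R$, the right-hand sides of (8) and the gradient of $V(W)$ are bounded in $\mathcal A$. The right-hand side of (8) is Lipschitz for the norm in (7). Both bounds are uniform in time.*

*Proof.* Boundedness follows from Section 2 and the identity $\nabla[V(W)]=(V'(W)\otimes Z)\nabla X$.

Given two triples, interpolate linearly between them with a parameter $\theta\in[0,1]$. Write $\dot X=X^1-X^0$ and $\dot m=m^1-m^0$, and put
$$\zeta=\dot X\circ(X^\theta)^{-1},\qquad f=(\dot m/\det\nabla X^\theta)\circ(X^\theta)^{-1}.$$
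A change of variables gives $\|\zeta\|_Y\le C\|\dot X\|_Y$ and $\|f\|_*\le C\|\dot m\|_*$. Composition with $X^\theta$ is also bounded for $\|\cdot\|_*$, because $1/\det\nabla X^\theta\in\mathbb R+\mathcal A$.

First replace $K$ by a mollification. Differentiating $W^\theta(y)=\int K(X^\theta(y)-X^\theta(z))m^\theta(z)\,dz$, and the same formula for $Z^\theta$, gives
$$\partial_\theta W^\theta=\big[K*f+\zeta\cdot(\nabla K*p^\theta)-\nabla K*(\zeta p^\theta)\big]\circ X^\theta,$$
$$\partial_\theta Z^\theta=\big[\nabla K*f+(\nabla^2K*p^\theta)\zeta-\nabla^2K*(\zeta p^\theta)\big]\circ X^\theta.$$
Lemma 3.1 therefore yields
$$\|W^1-W^0\|_Y+\|Z^1-Z^0\|_*\le C\big(\|\dot X\|_Y+\|\dot m\|_*\big). \tag{9}$$
When the mollification is removed, $W^i$ and $Z^i$ converge in $L^2$, so (9) persists. The same interpolation gives
$$\|d\circ X^1-d\circ X^0\|_{L^{4/3}}\le C\|\nabla d\|_{L^2}\|\dot X\|_{L^4}. \tag{10}$$

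Now $V(W^1)-V(W^0)$ equals $W^1-W^0$ times a function bounded in $\mathbb R+\mathcal A$. In the other two equations, the differences of $m$, $P$ and $Z$ appear multiplied by functions bounded in $\mathbb R+\mathcal A$. The remaining terms are bounded pointwise by $C|W^1-W^0|$ or by $C|d\circ X^1-d\circ X^0|$. We conclude by (5), (9) and (10). ∎

**Theorem 3.1 (Well-posedness).** *Assume (H1)–(H4).*

*a) Equation (1) has at most one solution on any time interval. A solution exists locally, and it can be continued up to $T$ as long as it stays bounded.*

*b) If $K$ is Lipschitz, $p_0\ge0$ and $G(d(t,x),p)$ is bounded above for $p\ge0$, the solution exists on $[0,T]$.*

*c) Suppose that a sequence of data is bounded in $H^b$ and converges to $p_0$ in $L^2$, and that its solutions are uniformly bounded on $[0,T]$. Then these solutions converge to $p$ in $C([0,T];L^2)$.*

*Proof.* **Step 1: existence.** Take $R=\|p_0\|_{\mathcal A}+1$. By Lemma 3.2, the integral form of (8), with initial value $(\mathrm{id},p_0,p_0)$, is a contraction of $C([0,\tau];\mathcal B_R)$ for small $\tau$.

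At the fixed point, $X$ is the flow of the Lipschitz field $V[K*p]$, and $\partial_t\det\nabla X=(V'(W)\cdot Z)\det\nabla X$. Thus $P\det\nabla X$ and $m$ solve the same linear equation, so $P=p\circ X$. Since $|m|\le C|p_0|$, the function $p$ is a solution of (1).

**Step 2: regularity of an arbitrary solution.** Any solution $p$ has a bounded velocity that is Lipschitz in $x$. The representation formula for the linear continuity equation shows that its flow $X$, together with $P=p\circ X$ and $m=P\det\nabla X$, solves (8). On an interval whose length depends only on the bound for $p$, we have $\|\nabla X-\mathrm{Id}\|_\infty\le1/2$. The four functions in the definition of $\mathcal B_R$ are bounded in $L^2\cap L^\infty$.

If $b>0$, introduce the seminorms
$$[f]_\epsilon^2=\iint\frac{|f(x)-f(y)|^2}{(|x-y|+\epsilon)^{N+2b}}\,dx\,dy,$$
which are finite on $\mathbb R+L^2$. Uniformly in $\epsilon$, we have $[W]_\epsilon+[Z]_\epsilon\le C[P]_\epsilon$ and $[d\circ X]_\epsilon\le C$. Hence
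$$[P(t)]_\epsilon\le[p_0]_\epsilon+C\int_0^t\big(1+[P]_\epsilon\big)\,dt'.$$
Gronwall's inequality and the limit $\epsilon\to0$ bound $P$ in $H^b$. The equations for $m$, $X-\mathrm{id}$ and $\nabla X-\mathrm{Id}$ give their bounds in the same way. The triple therefore stays in some $\mathcal B_R$. By iteration, the $H^b$ norm of $p$ stays bounded as long as $p$ does.

**Step 3: conclusion.** Lemma 3.2 and Gronwall's inequality bound the distance (7) between two solutions by $C\|p_0^1-p_0^0\|_*$ on a short interval. Iteration gives a). Part c) follows from the same bound, from (5), and from $p=P\circ X^{-1}$. Under the hypotheses of b), $p$ is nonnegative and its mass grows at most exponentially. Then $W$ and $Z$ are bounded on $[0,T]$, and so is $P$. ∎

**Remark.** A compactly supported $C^2$ kernel needs no differentiability of $p_0$. A datum in $W^{1,1}\cap L^\infty$ allows any compactly supported $C^{1,a}$ kernel with $a>0$. The indicator of a ball satisfies $|\widehat K(\xi)|\le C(1+|\xi|)^{-(N+1)/2}$. For this kernel, Theorem 3.1 applies to bounded integrable data in $H^b$, with $b>1/2$ if $N=1$, with $b=1/4$ if $N=2$, and with $b=0$ if $N\ge3$.

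## 4. Non-uniqueness Below the Critical Line

Throughout the constructions, $N=1$ and the source is (4).

### 4.1. A Single Oscillating Pair

Fix an even function $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi\not\equiv0$. Fix $0<b<1/2$ and an integer $L\ge\max(4,1/b)$. For $0<\varepsilon<1$, set
$$\lambda=\varepsilon^{-L},\qquad A=\lambda^{-b},\qquad \Lambda=\lambda\varepsilon.$$
Then $A\le\varepsilon$ and $(A\Lambda)^{-1}\le\varepsilon$. Consider the two bumps
$$\rho^0(x)=\varepsilon\chi(x/\varepsilon)(1+A\cos\lambda x),\qquad \sigma^0(x)=\varepsilon A\,\chi(x/\varepsilon)(1-\sin\lambda x). \tag{11}$$
Given a continuous *shift* $h(t)$, let them evolve by
$$\begin{aligned}\partial_t\rho+\partial_x\big(\rho\,(k*\sigma)(x+h)\big)&=g\rho-\rho^2,\\ \partial_t\sigma+\iota\,\partial_x\big(\sigma\,(k*\rho)(x-h)\big)&=g\sigma-\sigma^2.\end{aligned} \tag{12}$$
Here $k(x)=\nu\,\mathsf k(\lambda x)$ with $0<\nu\le1$, and we allow two choices:

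- **(S)** $\mathsf k(y)=\Lambda^{-1}\chi(y/\Lambda)\cos y$ and $\iota=1$;
- **(T)** $\mathsf k=\mathbf 1_{[-\pi/2,\pi/2]}$ and $\iota=0$.

Choice (T) is used in Section 5. In both cases $\mathsf k$ is even and $\|\mathsf k\|_{BV}\le C$. Solutions of (11)–(12) have velocities that are smooth in $x$, so they are smooth in $x$, nonnegative and compactly supported.

**Lemma 4.1 (Response of the mass to a shift).** *Let $\varepsilon$ be small, and suppose that $|h|\le h_*\le\varepsilon^2$ on $[0,t]$. Let $M$ and $\bar M$ be the masses $\int(\rho+\sigma)\,dx$ of solutions of (11)–(12) with shifts $h$ and $0$. With $\mu=\nu\varepsilon^4A^2$,*
$$\Big|M(t)-\bar M(t)-\mu\int_0^t\omega(t,t')\big(1-\cos\lambda h(t')\big)dt'\Big|\le C\mu t^2\min\{\varepsilon,\lambda h_*\}, \tag{13}$$
*where $c(t-t')\le\omega(t,t')\le C(t-t')$. The positive constants and the required smallness of $\varepsilon$ depend only on $T$, $g_0$ and $\chi$.*

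*Proof.* **Step 1: rescaling.** Put $y=\lambda x$, $\phi=\lambda h$, $\rho=\varepsilon R$, $\sigma=\varepsilon AS$ and $Q=R_y/A$. With $U=(\mathsf k*S)(y+\phi)$ and $U^\sharp=(\mathsf k*R)(y-\phi)$, we obtain
$$\begin{aligned}R_t+\nu\varepsilon A(RU)_y&=gR-\varepsilon R^2,\\ S_t+\iota\nu\varepsilon(SU^\sharp)_y&=gS-\varepsilon AS^2,\\ Q_t+\nu\varepsilon AUQ_y&=gQ-\varepsilon\big(2RQ+2\nu AU_yQ+\nu RU_{yy}\big).\end{aligned}$$

Let $\mathcal N=\|R\|_\infty+\|Q\|_{C^1}+\|S\|_{C^2}$, so that $\mathcal N(0)\le C$. Convolution with $\mathsf k$ gains one derivative, so $\|U\|_{C^3}+\|U^\sharp\|_{C^3}\le C\mathcal N$. Differentiating the equations and integrating along characteristics gives
$$\mathcal N(t)\le C+C\int_0^t(\mathcal N+\varepsilon\mathcal N^2)\,dt'.$$
Thus $\mathcal N\le C$ for small $\varepsilon$, and the supports stay in $\{|y|\le2\Lambda\}$. Write $E(t,t')=\exp\int_{t'}^tg$. The equations now give, uniformly,
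$$(R,Q,S)(t,y)=E(t,0)\,\chi(y/\Lambda)\,\big(1,\,-\sin y,\,1-\sin y\big)+O(\varepsilon). \tag{14}$$

Use bars for the solution with zero shift, and set
$$\mathcal E=\|R-\bar R\|_\infty+\|Q-\bar Q\|_\infty+\|S-\bar S\|_{C^1}.$$
The corresponding differences of $U$ and of $U^\sharp$ are at most $C(\mathcal E+|\phi|)$ in $C^2$. Subtracting the equations for $R,Q,S,S_y$ and applying Gronwall's inequality gives
$$\mathcal E\le C\lambda h_*. \tag{15}$$

**Step 2: an identity for the mass.** The flow of $\dot z=gz-z^2$ from time $t'$ to time $t$ is
$$\Psi(t',z)=\frac{Ez}{1+Bz},\qquad E=E(t,t'),\qquad B=\int_{t'}^tE(t'',t')\,dt''.$$
If $f_t+(uf)_x=gf-f^2$, then
$$\frac{d}{dt'}\int\Psi(t',f(t'))\,dx=\int(\Psi-f\Psi_z)\,u_x\,dx=EB\int\frac{f^2u_x}{(1+Bf)^2}\,dx.$$
Apply this to $\rho$ and $\sigma$, and integrate by parts in the term for $\rho$. Up to a quantity independent of $h$, the mass $M(t)$ equals $\mu\int_0^tEB\,\mathcal I\,dt'$, where
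$$\mathcal I=\frac1\Lambda\int\Big[-\frac{2RQU}{(1+\varepsilon BR)^3}+\frac{\iota AS^2\,(\mathsf k*Q)(y-\phi)}{(1+\varepsilon ABS)^2}\Big]dy.$$
By (15), $|\mathcal I-\bar{\mathcal I}|\le C\lambda h_*$.

**Step 3: the leading term.** Direct computation gives
$$\mathsf k*S(0)=\psi_0(y/\Lambda)-\psi_1(y/\Lambda)\sin y+O(\Lambda^{-1}).$$
Here $(\psi_0,\psi_1)=(0,\tfrac12\chi*\chi)$ in case (S), where the oscillatory terms are integrated by parts, and $(\psi_0,\psi_1)=(\pi\chi,2\chi)$ in case (T). Since $A\le\varepsilon$ and $|\phi|/\Lambda\le\varepsilon$, (14) yields
$$\begin{aligned}\mathcal I&=\frac{2E(t',0)^3}{\Lambda}\int\chi(y/\Lambda)^2\sin y\,\big[\psi_0(y/\Lambda)-\psi_1(y/\Lambda)\sin(y+\phi)\big]dy+O(\varepsilon)\\&=-c_*E(t',0)^3\cos\phi+O(\varepsilon),\end{aligned}$$
with $c_*=\int\chi^2\psi_1>0$. Consequently $\mathcal I-\bar{\mathcal I}-c_*E(t',0)^3(1-\cos\phi)$ is both $O(\varepsilon)$ and $O(\lambda h_*)$. This proves (13) with $\omega=c_*EB\,E(t',0)^3$. ∎

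Taking $h_*=0$ shows that $\bar M$ is uniquely determined.

### 4.2. Feedback Across Scales

Let $\varepsilon_n=4^{-n}$, and give the subscript $n$ to all the associated objects. We choose:

- in case (S), $\nu_n=\eta\,\varepsilon_n\lambda_n^{-a}$ and $s=a+2b+5/L$, where $a>0$ and $a+2b<1$;
- in case (T), $\nu_n=\eta$ and $s=2b+4/L$.

Here $0<\eta\le1/2$. Fix $L$ so large that $s<1$. In both cases $\mu_n=\eta\lambda_n^{-s}$.

A *chain with shift $h$* is a family of nonnegative pairs $(\rho_n,\sigma_n)$, $n_0\le n\le n_1$, defined on $[0,T]$ and starting from (11), with two properties:

- their masses satisfy $M_n(t)\le e^{g_0T}M_n(0)$, so that $M_n\le C\varepsilon_n^2$;
- the $n$th pair solves (12) on every interval $[0,t]$ on which $|h|\le\varepsilon_n^2$.

Its *excess mass* is $\Delta=\sum_n(M_n-\bar M_n)$. The zero-shift solutions that define $\bar M_n$ will be supplied by each construction.

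**Lemma 4.2 (Amplification of a vanishing shift).** *Consider two chains, possibly identical, whose shifts and excess masses satisfy*
$$h_1'=\eta\Delta_2,\qquad h_2'=\eta\Delta_1,\qquad h_1(0)=h_2(0)=h_0. \tag{16}$$
*Fix $n_0$ large and then $\eta$ small. There are $c_0,c_2,C>0$, independent of $n_1$, such that for all large $n_1$:*

*a) if $h_0=0$, then $\Delta_1=\Delta_2=0$;*

*b) if $h_0=c_0/\lambda_{n_1}$, then $\Delta_i(t)\ge c_2\,t^{(2+s)/(1-s)}-Ch_0$ on $[0,T]$.*

*All these choices are uniform over $|g|\le g_0$.*

*Proof.* **Step 1: summation.** Suppose that a chain has $|h|\le h_*$ on $[0,t]$. The indices with $\varepsilon_n^2<h_*$ contribute at most $Ch_*$ to $|\Delta|$. Lemma 4.1 applies to the others. Since $\lambda_n$ is geometric and $0<s<1$,
$$\sum_n\lambda_n^{-s}\min\{\theta,\lambda_nh_*\}\le C\theta^{1-s}h_*^s\qquad(\theta>0). \tag{17}$$
Hence
$$|\Delta(t)|\le C_1\big(\eta t^2h_*^s+h_*\big). \tag{18}$$

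Suppose in addition that, for some $\vartheta\in(0,1)$,
$$h\ge\vartheta h_*\ge\lambda_{n_1}^{-1}\ \text{ on }[t/2,t],\qquad h_*\le\min\{\vartheta,\lambda_{n_0}^{-1}\}. \tag{19}$$
For each $t'\in[t/2,t]$, some $n\in[n_0,n_1]$ satisfies $4^{-L}\le\lambda_nh(t')\le1$. This index has $\varepsilon_n^2\ge(\vartheta h_*)^{1/2}\ge h_*$, and
$$\lambda_n^{-s}\big(1-\cos\lambda_nh(t')\big)\ge c(\vartheta h_*)^s.$$
All the other leading terms in (13) are nonnegative. Bounding the errors by (17) with $\theta=\varepsilon_{n_0}$, we get
$$\Delta(t)\ge\eta t^2h_*^s\big(c_1\vartheta^s-C_1\varepsilon_{n_0}^{1-s}\big)-C_1h_*. \tag{20}$$
The constants $c_1,C_1>0$ do not depend on $\vartheta,\eta,n_0,n_1$.

If $h_*\le\varepsilon_{n_1}^2$, (13) also gives $|\Delta|\le C(n_1)h_*$. Gronwall's inequality then proves a).

**Step 2: choice of constants.** Put
$$\Phi_0(t)=(\eta^2t^3)^{1/(1-s)},\qquad \Phi=h_0+\Phi_0,\qquad \kappa=8^{-1/(1-s)},$$
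so that $\Phi(t/2)\ge\kappa\Phi(t)$. Since $s<1$, we can choose $c_+$ large and $c_-\in(0,1/3]$ small with
$$c_+>2+C_1c_+^s,\qquad c_3:=\tfrac12c_1(\kappa c_-)^s\ge\frac{9c_-}{1-s}.$$
Set $\vartheta=\kappa c_-/c_+$ and $c_0=1/(\kappa c_-)$. Take $n_0$ so large that $C_1\varepsilon_{n_0}^{1-s}\le c_1\vartheta^s/2$. Then take $\eta$ small and $n_1$ large, so that
$$C_1c_+\eta T\le c_-,\qquad c_+\Phi(T)\le\min\{\vartheta,\lambda_{n_0}^{-1}\}.$$

**Step 3: barriers.** We claim that $c_-\Phi<h_i<c_+\Phi$ for $i=1,2$. This holds at time zero. Suppose that the non-strict inequalities hold up to time $t$. Then (19) holds at each $t'\le t$ with $h_*=c_+\Phi(t')$.

By (16), (18) and the inequality $\eta^2t^3\le\Phi^{1-s}$,
$$h_i(t)\le(1+C_1c_+^s+c_-)\Phi(t)<c_+\Phi(t).$$
By (20),
$$\Delta_i\ge c_3\eta t^2\Phi^s-C_1c_+\Phi\ge\frac{c_3\Phi_0}{\eta t}-C_1c_+\Phi. \tag{21}$$
Integrating in (16) gives
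$$h_i(t)\ge h_0+\tfrac13(1-s)c_3\Phi_0(t)-c_-\Phi(t)\ge2c_-\Phi(t).$$
The claim follows by continuity. Thus (21) holds on $(0,T]$, and it gives $\Delta_i\ge8c_-\Phi_0/(\eta t)-C_1c_+h_0$. This is b). ∎

### 4.3. The Counterexample with Linear Velocity

**Theorem 4.1 (An interval of costs for every dose).** *Let $N=1$, $V[w]=w$ and $T>0$, and assume the kinetics (3). Let $a,b>0$ satisfy $a+2b<1$. There exist an even nonnegative $K\in C_c^{1,a}(\mathbb R)$, a nonnegative $p_0\in C_c^{0,b}(\mathbb R)$ and $c_J>0$ with the following property.*

*For every constant $d_0\in[0,M_{tol}]$ and every $I\in U_{ad}$, the set*
$$\{J(I,p):\ p\text{ solves (1) on }[0,T]\}$$
*contains an interval of length $c_J$. These costs are attained by nonnegative, compactly supported solutions in $C^{0,b}([0,T]\times\mathbb R)$.*

*Proof.* **Step 1: the kernel.** We use choice (S), for which $k_n(x)=\eta\lambda_n^{-1-a}\chi(x/\varepsilon_n)\cos\lambda_nx$. Put
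$$k_\infty(x)=\sum_{n\ge n_0}k_n(x-200\varepsilon_n).$$
The terms have disjoint supports and are uniformly bounded in $C^{1,a}$, so $k_\infty\in C^{1,a}$.

Label the points $4,8,16,32,64,128$ as $z_{i,e}$, with $i\in\{1,2,3\}$ and $e\in\{+1,-1\}$. Their nonzero differences are distinct multiples of $4$. For $|x|\le1$, define
$$K(z_{i,e}-z_{i',e'}+x)=1+\frac\eta2\big(e\,\Xi_{ii'}+e'\,\Xi_{i'i}\big)+\mathbf 1_{\{i=i',\,e\ne e'\}}\,k_\infty(ex),\qquad \Xi=\begin{pmatrix}0&1&-1\\1&0&-1\\0&0&0\end{pmatrix}.$$
This prescription is consistent, even and nonnegative. Extend it smoothly outside these intervals to an even, compactly supported function with $0\le K\le3$.

**Step 2: smooth approximate data.** For finite $n_1$ and $0\le h_0\le c_0/\lambda_{n_1}$, take the datum
$$\sum_{i=1}^3\sum_{n=n_0}^{n_1}\Big[\rho_n^0\big(x-z_{i,+}-100\varepsilon_n-h_0\mathbf 1_{\{i\le2\}}\big)+\sigma_n^0\big(x-z_{i,-}+100\varepsilon_n\big)\Big]. \tag{22}$$
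It is smooth, so Theorem 3.1 applies in case (II). The solution exists on $[0,T]$, and its cost is continuous in $h_0$.

The flow keeps the bumps disjoint, and the mass of each grows by a factor at most $e^{g_0T}$. The total mass, and hence the speed, is $O(\varepsilon_{n_0}^2)$. For large $n_0$, the solution therefore consists of six colonies, each within distance $1/2$ of its point $z_{i,e}$.

The constant parts of $K$ give colony $(i,e)$ a spatially uniform velocity $v_{i,e}(t)$. We describe this colony in the frame with that velocity, whose initial origin is $z_{i,e}$ plus the offset in (22). Let $h_i$ be the displacement of frame $(i,+)$ from $z_{i,+}$, minus the displacement of frame $(i,-)$ from $z_{i,-}$. If $\mathcal M_i$ is the combined mass of these two colonies, then
$$h_i'=v_{i,+}-v_{i,-}=\eta\sum_{i'}\Xi_{ii'}\mathcal M_{i'}. \tag{23}$$
In these frames, the two colonies with index $i$ interact only through $k_\infty(x+h_i-x')$, where $x$ belongs to $(i,+)$ and $x'$ to $(i,-)$.

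**Step 3: separation of the bumps.** Suppose that $|h_i|\le\varepsilon_n^2$ on $[0,t]$. Assume provisionally that, in these frames, the points of each bump of index $j$ have moved by at most $\varepsilon_{\min(j,n)}$. Take $x$ in the $\rho$-bump of index $j$ and $x'$ in the $\sigma$-bump of index $j'$, with $l=\min(j,j')\le n$.

- If $j=j'$, then $x+h_i-x'\in[195\varepsilon_l,205\varepsilon_l]$. Only the $l$th term of $k_\infty$ is present there.
- If $j\ne j'$, then $x+h_i-x'\in[96\varepsilon_l,130\varepsilon_l]$, where $k_\infty=0$.

So a bump of index $j\le n$ interacts only with its partner, and it has speed $O(\varepsilon_j^2)$. The remaining bumps interact only with one another, and they have speed $O(\varepsilon_n^2)$. For large $n_0$ this strictly improves the provisional bounds, which therefore hold on $[0,t]$.

After each bump is centered, the two colonies with index $i$ thus form a chain with shift $h_i$. By (23), $h_3\equiv0$. The third chain provides the zero-shift solutions, and $\mathcal M_3=\sum_n\bar M_n$. The other two equations in (23) are exactly (16). The total mass is
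$$3\sum_n\bar M_n+\Delta_1+\Delta_2.$$

**Step 4: passage to the limit.** Let $J_{n_1}(h_0)$ be the cost of the solution with datum (22), and put $c_J=\frac12\gamma c_2T^{(2+s)/(1-s)}$. By Lemma 4.2, $J_{n_1}(0)$ converges to a number $J_0$, and for large $n_1$,
$$J_{n_1}(c_0/\lambda_{n_1})\ge J_{n_1}(0)+c_J.$$
Given $\tau\in[0,c_J]$, the intermediate value theorem provides $h_0\in[0,c_0/\lambda_{n_1}]$ with $J_{n_1}(h_0)=J_{n_1}(0)+\tau$.

The bumps (11) have $C^{0,b}$ norm $O(\varepsilon^{1-b})$. Hence the data (22) are bounded in $C^{0,b}$. They converge uniformly to the function $p_0$ given by (22) with $n_1=\infty$ and $h_0=0$. This limit does not depend on $\tau$, $I$ or $d_0$.

The solutions are uniformly bounded, with uniformly Lipschitz velocities and a common compact support. Repeat Step 2 of Theorem 3.1 with the seminorm $\sup_{x,y}|f(x)-f(y)|/(|x-y|+\epsilon)^b$. This bounds the solutions in $C^{0,b}$ in space. Since $P$ and $X$ are Lipschitz in time, the bound holds in $(t,x)$. A subsequence converges uniformly to a solution of (1) with datum $p_0$ and cost $J_0+\tau$. ∎

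**Corollary 4.1 (The sharp threshold).** *Let $N\ge1$, $0\le a\le1$ and $0\le b<1/2$. Take $V[w]=w\,e_1$, the kinetics (3), and any admissible dose. The following are equivalent:*

*a) Equation (1) has at most one solution for every $K\in BV\cap L^\infty$ with $|\widehat K(\xi)|\le C(1+|\xi|)^{-1-a}$ and every nonnegative $p_0\in L^1\cap L^\infty\cap H^b$.*

*b) The same holds for every even nonnegative $K\in C_c^{1,a}$ and every such $p_0$.*

*c) $a+2b\ge1$.*

*Proof.* Theorem 3.1 shows that c) implies a). Kernels in $C_c^{1,a}$ have the stated Fourier decay, so a) implies b).

If c) fails, apply Theorem 4.1 with exponents $a'>a$ and $b'>b$ such that $a'+2b'<1$. The resulting datum lies in $H^b(\mathbb R)$. For $N\ge2$, multiply the kernel by a smooth, even, nonnegative cutoff in the other variables, equal to $1$ on $[-1,1]^{N-1}$. Multiply the datum and the solutions by $\mathbf 1_{[0,1]^{N-1}}$. These products solve (1), and the datum belongs to $H^b(\mathbb R^N)$ because $b<1/2$. So b) fails. ∎

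**Remark (Consequences for control).** In Theorem 4.1, the control-to-state map is multivalued at every admissible control. The optimal value depends on which solution is selected, since
$$\inf_I\sup_pJ(I,p)\ge\inf_I\inf_pJ(I,p)+c_J.$$
Moreover, Steps 1–3 are unchanged if the series $k_\infty$ is stopped at $n_1$. So even for smooth kernels and smooth data with fixed supports, $\|K\|_{C^{1,a}}$ and $\|p_0\|_{C^{0,b}}$ control no modulus of continuity of the cost with respect to the datum in the uniform norm.

## 5. The Top-Hat Kernel

The preceding kernel was designed to oscillate. We now take the simplest kernel with a finite sensing radius, and choose the velocity law and the dose instead.

**Theorem 5.1 (The critical exponent for the top-hat kernel).** *Let $N=1$, $K=\mathbf 1_{[-1,1]}$ and $T>0$, and assume the kinetics (3).*

*a) If $b>1/2$, solutions are unique for every $p_0\in L^1\cap H^b$, every $V$ satisfying (H1) and every admissible dose.*

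*b) If $0<b<1/2$, there exist $V\in C_c^\infty(0,\infty)$, a nonnegative $p_0\in C_c^{0,b}$, a constant $d_0\in(0,M_{tol})$ and a continuous $I\in U_{ad}$ for which the costs of the solutions contain an interval of positive length.*

*Proof.* Part a) is case (II) of Theorem 3.1. For b) we use choice (T).

**Step 1: a dose that holds the reference mass constant.** Choose $q_*\in(0,r)$ so close to $r$ that
$$I_*:=(1+\Gamma_2/\Gamma_1)(r-q_*)/\delta<M_{tol}.$$
Let $q_0\in C_c^\infty(-0.1,0.1)$, with $0\le q_0\le q_*$, be close to $q_*\mathbf 1_{(-0.1,0.1)}$ in $L^1$.

Let $\tilde q=q_0/(1+\tau q_0)$, and let $(\tilde\rho_n,\tilde\sigma_n)$ solve (11)–(12) in the time variable $\tau$, with $g=0$ and $h=0$. These solutions exist for all $\tau\ge0$, because $\tilde\sigma_n$ is explicit and determines the velocity of $\tilde\rho_n$. Define
$$\mathfrak m(\tau)=2\int\tilde q+\sum_{n=n_0}^{n_1}\int(\tilde\rho_n+\tilde\sigma_n),\qquad w_*=\mathfrak m(0).$$
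Solve $\theta'=w_*/\mathfrak m(\theta)$ with $\theta(0)=0$, and set $g=\theta''/\theta'$. All nonlinear terms in (12) are quadratic. Therefore $\theta'\,(\tilde\rho_n,\tilde\sigma_n)(\theta)$ solves (12) with this $g$ and zero shift, and $q=\theta'\tilde q(\theta)$ solves $q_t=gq-q^2$. By construction,
$$2\int q(t)\,dx+\sum_n\bar M_n(t)=w_*. \tag{24}$$

We check that $g$ comes from an admissible dose. A solution of $f_\tau+(uf)_x=-f^2$ satisfies
$$\Big(\int f\Big)'=-\int f^2,\qquad \Big(\int f\Big)''=\int(2f^3+f^2u_x).$$
For the $n$th pair, $|u_x|\le2\|\tilde\sigma_n\|_\infty\le4\varepsilon_n$. So this pair contributes $O(\varepsilon_n^2)$ to $\mathfrak m$ in $C^2$ on bounded intervals.

It follows that $\mathfrak m/w_*$ tends to $1/(1+q_*\tau)$ in $C^2_{loc}$ as $q_0$ approaches the step function and $n_0\to\infty$, uniformly in $n_1$ and $\eta$. In that limit $\theta'=1+q_*\theta$, so $g$ tends to $q_*$ in $C^1[0,T]$. We fix $q_0$, and then take $n_0$ large, so that
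$$d=(r-g)/\delta,\qquad I=\big(d'+(\Gamma_1+\Gamma_2)d\big)/\Gamma_1$$
take values in a fixed compact subinterval of $(0,M_{tol})$. As $n_1\to\infty$, the number $w_*$ converges, and $d$ and $I$ converge uniformly.

**Step 2: the configuration.** Put $m_q=\int q_0$. Let $\zeta\in C_c^\infty(3m_q/2,\infty)$ equal $1$ near $2m_q$, and set $V[w]=\eta(w-w_*)\zeta(w)$. For $0\le h_0\le c_0/\lambda_{n_1}$, take the smooth datum
$$\begin{aligned}q_0(x-0.7)+q_0(x+0.7)+\sum_{n=n_0}^{n_1}\Big[&\rho_n^0(x-100\varepsilon_n-h_0)+\sigma_n^0\Big(x-1-100\varepsilon_n+\frac\pi{2\lambda_n}\Big)\\&+\sigma_n^0\Big(x+1-100\varepsilon_n-\frac\pi{2\lambda_n}\Big)\Big].\end{aligned}$$

Consider its local solution for as long as the central colony stays in $(-0.1,0.1)$ and $K*p<3m_q/2$ on the other four colonies. Those four are then at rest, so they are translates of $q$ and of the zero-shift functions $\sigma_n$. Each of their points senses exactly one copy of $q$. By (24), $K*p=m_q+O(\varepsilon_{n_0}^2)$ there.

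A point $x$ of the central colony senses that whole colony and both copies of $q$. Let $\Sigma_n$ be the primitive of $\sigma_n$ that vanishes at $-\infty$. The two copies of $\sigma_n$ contribute
$$\int\sigma_n+\Sigma_n\Big(x-100\varepsilon_n+\frac\pi{2\lambda_n}\Big)-\Sigma_n\Big(x-100\varepsilon_n-\frac\pi{2\lambda_n}\Big)$$
to $K*p(x)$. Let $M_n$ be the mass of the $n$th central bump plus $\int\sigma_n$. On the central colony $K*p=2m_q+O(\varepsilon_{n_0}^2)$, and (24) shows that the velocity is exactly
$$\eta\Delta(t)+\sum_n(k_n*\sigma_n)(x-100\varepsilon_n). \tag{25}$$
This velocity is $O(\varepsilon_{n_0}^2)$, and its derivative in $x$ is bounded uniformly in $n_1$. For large $n_0$, both provisional conditions therefore persist and the density stays uniformly bounded. By Theorem 3.1, the solution exists on $[0,T]$ and depends continuously on $h_0$.

**Step 3: conclusion.** Define $h$ by $h'=\eta\Delta$ and $h(0)=h_0$. The $n$th term of the sum in (25) is $O(\varepsilon_n^2)$ and is supported within $2\varepsilon_n$ of $100\varepsilon_n$. As long as $|h|\le\varepsilon_n^2$, the $n$th central bump meets only this term. In the frame centered at $100\varepsilon_n+h(t)$, it therefore solves the first equation of (12).

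We have obtained a chain, and Lemma 4.2 applies with $h_1=h_2=h$. Step 4 of Theorem 4.1 now gives the result, since the velocity laws converge in $C^\infty$ and the doses converge uniformly as $n_1\to\infty$. ∎

**Remark (The role of saturation).** If the term $-p^2$ is removed from (4), the substitution $p=E(t,0)u$ gives a conservation law with the velocity law $V[E(t,0)w]$. Bounded solutions are then unique by [7, Theorem 1.2]. This applies to the kernels, velocity laws, data and doses of Theorems 4.1 and 5.1.

## Conclusion

Nonlocal transport alone has unique bounded solutions for every $BV$ kernel and every bounded integrable datum. Local logistic growth changes this, because it converts fine compression into a change of mass, which the nonlocal velocity detects. For $b<1/2$, the exact condition that restores uniqueness is $a+2b\ge1$. Thus, for compactly supported convolution kernels, either regularity hypothesis of [4] can be largely removed, but not both. Below the line, the dose may fail to determine the treatment cost.

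Some cases remain open. For the one-dimensional top-hat kernel, we have not treated the endpoint $b=1/2$, and our counterexample uses a non-monotone velocity law and a particular dose. We also do not know whether the exponent $1/4$ is optimal for the indicator of a disc in the plane.
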